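# Short Proofs of the Error Bounds for Optimal Transport Priors in Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model is trained along a process that ends at a distribution $p_T$, but it is sampled from a Gaussian. Wang et al. (2024) remove this mismatch with an Optimal Transport (OT) map. Their main theorem bounds the generation error by the square roots of the score matching loss and of the uniform error in the Brenier potential. A companion theorem says that the probability flow converges to a static OT map. We give elementary proofs of both. The first rests on the fact that a convex function of one variable crosses a horizontal band at most twice. The second integrates the speed of the flow, and improves the exponent from $2/15$ to $2$. We also make two idealizations in the original statements explicit, and show by examples that they cannot be ignored.

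## 1 Introduction

Diffusion Models (DMs) add noise to data until a time $T$ and learn to undo it (Song et al., 2021). Sampling usually starts from the Gaussian $p_\infty$ rather than from $p_T$, and the resulting *prior error* persists even when the score is exact. Wang et al. (2024), cited below as [W], first move the Gaussian by an approximate OT map $\nabla u_h^\gets$. They support this method with two estimates. Their Theorem 3.4 is the error bound

$$
\mathcal W_2(p_\varepsilon,q_\varepsilon)\le k_1\mathcal J_{SM}^{1/2}+k_2\|u_T^\gets-u_h^\gets\|_\infty^{1/2}. \tag{1}
$$

Their Theorem 3.11 compares the probability flow $M^{T,s}$ with the OT map from $p_T$ to $p_\infty$:

$$
\|\nabla u_T^\to-M^{T,s}\|_{L_2(p_T)}\le K\Big\{\frac{\bar I(T)}{\bar I(s)}\,\mathcal W_2(p_\infty,p_T)\Big\}^{2/15}. \tag{2}
$$

The established tools for such estimates compare two arbitrary convex potentials or two arbitrary targets (Tab. 1). This generality is not needed here. In (1), one potential is a maximum of affine functions, and subtracting an affine function preserves convexity. In (2), the maps lie on a curve whose speed is explicit.

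*Table 1. Ingredients of the proofs. References are in Section 2.3.*

| Step | Established route | This paper |
|---|---|---|
| Potential error to map error | Reverse Poincaré inequality, by smoothing and integration by parts | Variation of a monotone function |
| Map error to generation error | Derivative of $\mathcal W_2$, or synchronous coupling | The known coupling |
| Limit of the flow | Quantitative stability of Brenier maps | Integral of the speed |

Our contributions are the following.

- We prove (1) with explicit constants (Theorem 3.3). The source domain needs no regularity, and the exact potential need not be Lipschitz.
- We prove (2) with exponent $2$ on $\bar I(T)/\bar I(s)$, using no stability theorem (Theorem 3.5). As in [W], the finite-time flow maps are taken to be optimal.
- We examine the scope of both statements (Section 3.3). In particular, that optimality premise can fail, whereas (2) always holds for the true OT maps.

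The two main proofs are in Appendix A and do not use Section 3.3. We had access to the main text of [W] but not to its appendices, so we state all our assumptions in full.

## 2 Preliminaries and Related Works

### 2.1 Static Optimal Transport

Write $\gamma=p_\infty=\mathcal N(0,\mathrm{Id})$ on $\mathbb R^n$ and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. The distance $\mathcal W_2(\mu,\nu)$ is the minimum of $\|X-Y\|_2$ over all couplings $X\sim\mu$, $Y\sim\nu$.

We use Brenier's theorem (Brenier, 1991). If $\mu$ and $\nu$ have finite second moments and $\mu$ has a density, the optimal coupling is unique. It has the form $Y=\nabla u(X)$, where the *Brenier potential* $u:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex, and is finite and differentiable $\mu$-almost everywhere.

### 2.2 Diffusion Models and Probability Flow

Let $f\ge0$ and $g>0$ be continuous, and let $p_0$ have a finite second moment. The forward process is
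$$dX_t=-f(t)X_t\,dt+g(t)\,dW_t,\qquad X_0\sim p_0 .$$
Put $a_t=\exp(-\int_0^tf)$ and $\sigma_t^2=a_t^2\int_0^tg^2a^{-2}$. For each $t>0$ there is $Z\sim\gamma$, independent of $X_0$, such that

$$
X_t=a_tX_0+\sigma_tZ,\qquad \nabla\log p_t(X_t)=-\sigma_t^{-1}\,\mathbb E[Z\mid X_t]. \tag{3}
$$

Here $p_t$ is the density of $X_t$. The second identity follows by differentiating the Gaussian kernel.

Fix $0<\varepsilon<T$. The time reversal formula underlying DMs (Anderson, 1982; Haussmann and Pardoux, 1986) is

$$
X_t=X_T+\int_t^T\big(fX_s+g^2\nabla\log p_s(X_s)\big)\,ds+\Xi_t,\qquad \varepsilon\le t\le T. \tag{4}
$$

The noise $\Xi$ is independent of $X_T$, and is a standard Brownian motion evaluated at time $\int_t^Tg^2$. Appendix C recalls a proof. The sampler uses noise of the same law, independent of $Y_T\sim q_T$, and a learned score $S_\theta$:

$$
Y_t=Y_T+\int_t^T\big(fY_s+g^2S_\theta(Y_s,s)\big)\,ds+\Xi_t,\qquad Y_t\sim q_t. \tag{5}
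$$

We assume that $S_\theta$ is continuous and that, for a continuous function $L$,
$$\langle S_\theta(x,t)-S_\theta(y,t),\,x-y\rangle\le L(t)|x-y|^2\qquad(\varepsilon\le t\le T).$$
An ordinary Lipschitz bound implies this condition. It makes (5) uniquely solvable for each path of $\Xi$. As in [W], set

$$
I(t)=e^{\int_0^t(f+g^2L)},\qquad \bar I(t)=a_t^{-1/2},\qquad
\mathcal J_{SM}=\frac12\int_\varepsilon^T g^4I^2\,\mathbb E_{p_t}|S_\theta-\nabla\log p_t|^2\,dt .
$$

The *probability flow* $M^{T,s}$ is the flow from time $T$ to time $s$ of the field $v_t(x)=-fx-\frac12g^2\nabla\log p_t(x)$. When $p_0$ has bounded support,

$$
\nabla^2\log p_t(x)=-\sigma_t^{-2}\,\mathrm{Id}+a_t^2\sigma_t^{-4}\operatorname{Cov}(X_0\mid X_t=x) \tag{6}
$$

is bounded in $x$. The flow is then well defined, and it carries $p_T$ to $p_s$ (Song et al., 2021).

### 2.3 Related Works

**Wasserstein Bounds for DMs.** Lemma 3.2 is due to Kwon et al. (2022), who differentiate $\mathcal W_2$ along two continuity equations. Synchronous coupling is a standard alternative; see, for example, Gao et al. (2025). We claim no novelty for this step.

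**From Potentials to Maps.** Bounds on the gradient of a difference of convex functions appear in Chazal et al. (2010), Mérigot et al. (2020) and Delalande and Mérigot (2023). We borrow from these works the idea of restricting to lines. The shortest general argument we know is that of Ruan (2026), as adapted by Wang and Wang (2026b, Lemma 14). It smooths both potentials, truncates their difference and integrates by parts. Lemma 3.1 needs none of these operations. Proposition 3.6 is a sharpened rearrangement of that argument.

**Stability of OT Maps.** The exponent $2/15$ in (2) is that of the stability theorem of Mérigot et al. (2020). Recent proofs reach $1/4$ under boundedness assumptions: see Ford (2026), who extends a result of Mérigot, and Wang and Wang (2026a). Theorem 3.5 uses no such result. Proposition 3.7 follows the Fenchel gap strategy of Li and Nochetto (2021) and Ford (2026), with a Gaussian rotation in place of their regularity input.

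**Probability Flow and OT.** The limiting flow map was studied by Kim and Milman (2012), and bounding displacement by the length of the flow goes back to Otto and Villani (2000). Tanana (2017) and Lavenant and Santambrogio (2022) show that such maps need not be optimal. For finite data, [W] takes optimality from Zhang et al. (2023).

## 3 Error of the OT-Based Prior

### 3.1 Methodology

The source domain is any closed set $\Omega\subseteq\mathbb R^n$ with $\gamma(\Omega)>0$. The latent law is $\mu=\gamma(\cdot\mid\Omega)$, and $\|\cdot\|_\infty$ is the essential supremum on $\Omega$. The choice $\Omega=\mathbb R^n$ is allowed.

Let $u_T^\gets$ be a Brenier potential from $\mu$ to $p_T$. Given points $\mathcal X_T=\{x^1,\dots,x^N\}$, Algorithm 1 of [W] returns a potential
$$u_h^\gets(z)=\max_{j\le N}\ell_j(z),\qquad \ell_j(z)=\langle z,x^j\rangle+h_j .$$
The sampler starts from $q_T=(\nabla u_h^\gets)_\#\mu$. Our bounds hold for every $h\in\mathbb R^N$.

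Put $R=\max_j|x^j|$. We measure the tail of a target $\nu$ beyond radius $R$ by
$$\lambda(\nu)=\frac{\int(|x|-R)_+^2\,d\nu}{\int(|x|-R)_+\,d\nu},$$
with $\lambda(\nu)=0$ when $\nu$ is supported in the ball of radius $R$.

### 3.2 Theoretical Analysis

**Error of the Map.** We first control the prior error by the error in the potential.

**Lemma 3.1** (Proof in Appendix A.1). *Let $u$ be a Brenier potential from $\mu$ to a measure $\nu$ with finite second moment. Then*
$$\|\nabla u-\nabla u_h^\gets\|_{L_2(\mu)}^2\le\frac{4nN\,(4R+\lambda(\nu))}{\sqrt{2\pi}\,\gamma(\Omega)}\,\|u-u_h^\gets\|_\infty .$$

**Error of the Generated Distribution.** The next lemma carries this error from time $T$ to time $\varepsilon$.

**Lemma 3.2** (Kwon et al., 2022; proof in Appendix A.2). *For every $q_T$ with finite second moment,*
$$I(\varepsilon)\,\mathcal W_2(p_\varepsilon,q_\varepsilon)\le\sqrt{2(T-\varepsilon)\,\mathcal J_{SM}}+I(T)\,\mathcal W_2(p_T,q_T).$$

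Together they give the main theorem.

**Theorem 3.3** (Theorem 3.4 of [W]; proof in Appendix A.3). *Inequality (1) holds with*
$$k_1=\frac{\sqrt{2(T-\varepsilon)}}{I(\varepsilon)},\qquad k_2=2^{\frac{8-n}4}\pi^{-\frac n4}K_\Omega K_{\mathcal X_T}\frac{I(T)}{I(\varepsilon)},$$
*where*
$$K_\Omega^2=\frac{n(2\pi)^{(n-1)/2}}{4\gamma(\Omega)},\qquad K_{\mathcal X_T}^2=N\big(4R+\lambda(p_T)\big).$$

**Remark 3.4.** In [W], the tails of $p_T$ are treated as negligible, and equation (9) there identifies $u_T^\gets$ with the potential for the empirical measure on $\mathcal X_T$. Under that idealization $\lambda=0$, so $K_{\mathcal X_T}$ depends on $\mathcal X_T$ alone. Theorem 3.3 also covers the actual, unbounded $p_T$, for which some dependence on $p_T$ is unavoidable (Proposition 3.8(a)). If one uses the potential for a surrogate target $\nu$ without identifying $\nu$ with $p_T$, the triangle inequality gives (1) with $\lambda(\nu)$ and the added term $\frac{I(T)}{I(\varepsilon)}\mathcal W_2(p_T,\nu)$.

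**Limit of the Probability Flow.** For statements about (2), we assume $g^2=2f$, which says that $\gamma$ is the steady state. We also assume $\int_0^\infty f=\infty$, as in [W]. Then $\sigma_t^2=1-a_t^2$ and $a_t\downarrow0$. Let $u_T^\to$ be the Brenier potential from $p_T$ to $\gamma$.

**Theorem 3.5** (Theorem 3.11 of [W], strengthened; proof in Appendix A.4). *Let $p_0$ have bounded support, as it does for finite data. Put $\kappa=\|X_0\|_2+\sqrt n\,a_T/\sigma_T$. Then $M^{T,s}$ converges in $L_2(p_T)$ to a map $M^{T,\infty}$, and*
$$\|M^{T,\infty}-M^{T,s}\|_{L_2(p_T)}\le\kappa\,a_T\Big(\frac{\bar I(T)}{\bar I(s)}\Big)^2\qquad(s\ge T).$$
*If the maps $M^{T,s}$ are optimal, as [W] takes them to be, then $M^{T,\infty}=\nabla u_T^\to$ and (2) holds with $K$ independent of $s$.*

### 3.3 Extended Discussion

**Size of the Constant.** The statement in [W] allows any dependence on $\mathcal X_T$, and Lemma 3.1 uses this freedom through the factor $N$. For bounded targets, one integration by parts removes that factor.

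**Proposition 3.6** (Proof in Appendix B.1). *Let $u,\tilde u:\mathbb R^n\to\mathbb R$ be convex, with gradients in a compact convex set $\mathcal C$. For $\delta\ge0$ and $Z\sim\gamma$,*
$$\int_{\{|u-\tilde u|\le\delta\}}|\nabla u-\nabla\tilde u|^2\,d\gamma\le2\delta\;\mathbb E\max_{x\in\mathcal C}\langle Z,x\rangle .$$
*The factor $2$ is optimal. In particular, when $\lambda=0$ one may take $K_{\mathcal X_T}^2=2R$.*

This also covers the smoothed potentials used for sampling in [W].

**OT Maps in Place of the Flow.** If $M^{T,s}$ in (2) is read as the true OT map, no premise about the flow is needed.

**Proposition 3.7** (Proof in Appendix B.2). *Let $p_0$ have a finite second moment, and let $B_s$ be the OT map from $p_T$ to $p_s$. There is $K$, independent of $s\ge T$, such that*
$$\|\nabla u_T^\to-B_s\|_{L_2(p_T)}\le K\Big\{\Big(\frac{\bar I(T)}{\bar I(s)}\Big)^2\mathcal W_2(\gamma,p_T)\Big\}^{1/6}.$$
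*In particular, (2) holds with $B_s$ in place of $M^{T,s}$.*

**Necessity of the Qualifications.** The two qualifications in Theorems 3.3 and 3.5 are not artifacts of our proofs.

**Proposition 3.8** (Proof in Appendix B.3).

*(a) For the exact potential to $p_T$, inequality (1) cannot always hold with $K_\Omega K_{\mathcal X_T}$ determined by $\Omega$ and $\mathcal X_T$ alone.*

*(b) For a data set of four points in $\mathbb R^2$, the probability flow violates (2) for a dense set of times $T$. Hence finite data do not guarantee that the flow maps are optimal.*

## 4 Conclusion

The error bound for the OT prior follows from the monotonicity of convex functions along lines and a standard coupling. The convergence of the probability flow follows from its finite length, and its limit is the static OT map whenever the finite-time maps are optimal. Neither proof requires a reverse Poincaré inequality or quantitative stability of OT maps.

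## Appendix A: Proofs of the Main Results

### A.1 Proof of Lemma 3.1

Let $\delta=\|u-u_h^\gets\|_\infty$, which we may assume finite. The domain of a convex function $\psi$ of one variable splits into at most two intervals on which $\psi$ is monotone. On each of them, $\psi$ varies by at most $2\delta$ while it lies in $[-\delta,\delta]$. Hence

$$
\int_{\{|\psi|\le\delta\}}|\psi'|\le4\delta. \tag{7}
$$

Each $w_j=u-\ell_j$ is convex. At $\mu$-almost every point, an index $j$ attaining the maximum in $u_h^\gets$ satisfies $|w_j|\le\delta$ and $\nabla u-\nabla u_h^\gets=\nabla w_j$. Therefore
$$d:=|\nabla u-\nabla u_h^\gets|\le\sum_{j=1}^N\sum_{k=1}^n|\partial_kw_j|\,\mathbf 1_{\{|w_j|\le\delta\}}\qquad\mu\text{-a.e.}$$
We have $\mu\le\gamma/\gamma(\Omega)$, and the one-dimensional Gaussian density is at most $1/\sqrt{2\pi}$. Integrating the $(j,k)$ term first in $z_k$ and using (7) gives
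$$\mathbb E_\mu d\le\frac{4nN\delta}{\sqrt{2\pi}\,\gamma(\Omega)} .$$

Now put $r=(|\nabla u|-R)_+$. Since $|\nabla u_h^\gets|\le R$, we have $r\le d\le r+2R$, so $d^2-r^2\le4Rd$. Since $\nabla u$ has law $\nu$, we also have $\mathbb E_\mu r^2=\lambda(\nu)\,\mathbb E_\mu r\le\lambda(\nu)\,\mathbb E_\mu d$. Thus $\mathbb E_\mu d^2\le(4R+\lambda(\nu))\,\mathbb E_\mu d$. ∎

### A.2 Proof of Lemma 3.2

Couple $Y_T$ optimally with $X_T$, with the pair independent of $\Xi$. Use this same $\Xi$ in (4) and (5). The noise cancels in $D_t=X_t-Y_t$, which therefore has $C^1$ paths. Put $e_t=\nabla\log p_t(X_t)-S_\theta(X_t,t)$. Then
$$-\dot D_t=fD_t+g^2\big(S_\theta(X_t,t)-S_\theta(Y_t,t)\big)+g^2e_t .$$
It follows that $-\frac d{dt}|D_t|\le(f+g^2L)|D_t|+g^2|e_t|$ for almost every $t$. Multiplying by $I(t)$ and integrating gives
$$I(\varepsilon)|D_\varepsilon|\le I(T)|D_T|+\int_\varepsilon^Tg^2I\,|e_t|\,dt .$$
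Take $L_2$ norms. By Cauchy–Schwarz in $t$, the norm of the integral is at most $\sqrt{2(T-\varepsilon)\mathcal J_{SM}}$. Finally, $\mathcal W_2(p_\varepsilon,q_\varepsilon)\le\|D_\varepsilon\|_2$. ∎

### A.3 Proof of Theorem 3.3

Applying both gradients to one sample from $\mu$ couples $p_T$ and $q_T$. So Lemma 3.1 gives
$$\mathcal W_2(p_T,q_T)\le\|\nabla u_T^\gets-\nabla u_h^\gets\|_{L_2(\mu)}\le4(2\pi)^{-n/4}K_\Omega K_{\mathcal X_T}\|u_T^\gets-u_h^\gets\|_\infty^{1/2}.$$
Insert this in Lemma 3.2, and note that $4(2\pi)^{-n/4}=2^{(8-n)/4}\pi^{-n/4}$. ∎

### A.4 Proof of Theorem 3.5

By (3) and $\sigma_t^2=1-a_t^2$,
$$v_t(X_t)=-f(t)\big(X_t+\nabla\log p_t(X_t)\big)=\dot a_t\;\mathbb E\Big[X_0-\frac{a_t}{\sigma_t}Z\;\Big|\;X_t\Big].$$
The ratio $a_t/\sigma_t$ decreases, so $\|v_t\|_{L_2(p_t)}\le\kappa|\dot a_t|$ for $t\ge T$. Since $M^{T,t}$ carries $p_T$ to $p_t$, for $T\le s\le s'$ we get
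$$\|M^{T,s'}-M^{T,s}\|_{L_2(p_T)}\le\int_s^{s'}\|v_t\|_{L_2(p_t)}\,dt\le\kappa a_s=\kappa a_T\Big(\frac{\bar I(T)}{\bar I(s)}\Big)^2 .$$
This proves convergence at the stated rate.

By (3), $p_s\to\gamma$ in $\mathcal W_2$, so $M^{T,\infty}$ carries $p_T$ to $\gamma$. If the maps $M^{T,s}$ are optimal, then
$$\|M^{T,\infty}-\mathrm{id}\|_{L_2(p_T)}=\lim_{s\to\infty}\mathcal W_2(p_T,p_s)=\mathcal W_2(p_T,\gamma).$$
Thus $M^{T,\infty}$ is optimal, and it equals $\nabla u_T^\to$ by uniqueness.

Since $\bar I(T)\le\bar I(s)$, inequality (2) follows with $K=\kappa a_T\,\mathcal W_2(p_T,\gamma)^{-2/15}$. If $p_T=\gamma$, both maps in (2) are the identity. ∎

## Appendix B: Proofs for the Extended Discussion

### B.1 Proof of Proposition 3.6

Fix $b>\delta$. Choose a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ whose derivative has compact support and equals $1/(2b)$ on $[-\delta,\delta]$. Put $w=u-\tilde u$ and
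$$F=\chi(w)\nabla u+(1-\chi(w))\nabla\tilde u\in\mathcal C .$$
If $u$ and $\tilde u$ are smooth with bounded Hessians, convexity gives
$$\operatorname{div}F=\chi'(w)|\nabla w|^2+\chi(w)\Delta u+(1-\chi(w))\Delta\tilde u\ge\chi'(w)|\nabla w|^2 .$$
Gaussian integration by parts then yields
$$\int\chi'(w)|\nabla w|^2\,d\gamma\le\mathbb E\langle Z,F(Z)\rangle\le\mathbb E\max_{x\in\mathcal C}\langle Z,x\rangle .$$
For general $u$ and $\tilde u$, apply this to their mollifications, whose gradients lie in $\mathcal C$ and converge almost everywhere. Use Fatou's lemma and let $b\downarrow\delta$.

For optimality, take $n=1$, $\mathcal C=[-1,1]$, $u=|z+\delta/2|$ and $\tilde u=|z-\delta/2|$. Both sides are asymptotic to $4\delta/\sqrt{2\pi}$ as $\delta\to0$.

When $\lambda=0$, let $\mathcal C$ be the ball of radius $R$. Replace the Brenier potential by the supremum of its affine minorants with slopes in $\mathcal C$. This does not change it or its gradient $\mu$-almost everywhere. The constant in Lemma 3.1 becomes $2R\sqrt n/\gamma(\Omega)$, so $K_{\mathcal X_T}^2=2R$ suffices. ∎

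### B.2 Proof of Proposition 3.7

Write $u=u_T^\to$, $\sigma=\sigma_T$, $X=a_TX_0+\sigma Z$ and $U=\nabla u(X)\sim\gamma$. Running the forward process from $p_T$ and from $\gamma$ with common noise gives
$$e:=\mathcal W_2(p_s,\gamma)\le(a_s/a_T)\,\mathcal W_2(p_T,\gamma).$$

Enlarging the probability space, choose $Y\sim\gamma$ and $V\sim p_s$ with $\|Y-B_s(X)\|_2=\|V-U\|_2=e$. Optimality of $B_s$ gives $\mathbb E\langle X,V\rangle\le\mathbb E\langle X,B_s(X)\rangle$. Hence
$$\mathbb E\langle X,U-Y\rangle\le2e\|X\|_2 .$$

For $0<b\le1$ and $Z'\sim\gamma$ independent of everything else, put
$$X'=a_TX_0+\sigma\big(\sqrt{1-b^2}\,Z+bZ'\big).$$
Then $X'\sim p_T$, and $X'-X=\sigma(bZ'-cZ)$ with $0\le c\le b^2$.

Let $\Gamma(x,y)=u(x)+u^*(y)-\langle x,y\rangle\ge0$, where $u^*$ is the Legendre transform. Since $\Gamma(X,U)=0$,

$$
\langle Y-U,X'-X\rangle=\Gamma(X,Y)+\Gamma(X',U)-\Gamma(X',Y)\le\Gamma(X,Y)+\Gamma(X',U). \tag{8}
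$$

Both $u(X)$ and $u^*(U)$ are integrable, because they have affine lower bounds and sum to $\langle X,U\rangle$. Equality of the marginal laws therefore gives
$$\mathbb E\,\Gamma(X,Y)=\mathbb E\langle X,U-Y\rangle\le2e\|X\|_2,\qquad \mathbb E\,\Gamma(X',U)=\mathbb E\langle X-X',U\rangle\le\sigma b^2n .$$
Take positive parts in (8), then expectations. Using $\mathbb E[|Y-U|\,|Z|]\le2n$, we obtain
$$\frac{\sigma b}{\sqrt{2\pi}}\|Y-U\|_1=\sigma b\,\mathbb E\langle Y-U,Z'\rangle_+\le2e\|X\|_2+3\sigma b^2n .$$

For $0<e\le1$, the choice $b=\sqrt e$ gives $\|Y-U\|_1\le C\sqrt e$. Both $Y$ and $U$ have law $\gamma$, so Hölder's inequality gives
$$\|Y-U\|_2\le\|Y-U\|_1^{1/3}\|Y-U\|_4^{2/3}\le C'e^{1/6}.$$
The case $e=0$ follows by letting $b\to0$, and the case $e>1$ follows from $\|Y-U\|_2\le2\sqrt n$.

Thus $\|U-B_s(X)\|_2\le e+C'e^{1/6}$, with $C'$ independent of $s$. This is at most $Ke^{1/6}$ because $e\le\mathcal W_2(p_T,\gamma)$. The last assertion follows from $1/6>2/15$ and $\bar I(T)\le\bar I(s)$. ∎

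### B.3 Proof of Proposition 3.8

In both examples $f=1$ and $g^2=2$.

(a) Take $n=1$, $\Omega=[-1,1]$, $\mathcal X_T=\{0\}$ and a fixed $h$. Let $p_0=\mathcal N(m,1)$ with $m\to\infty$. Use the exact score $S_\theta(x,t)=-(x-e^{-t}m)$, so that $\mathcal J_{SM}=0$ and $I$ does not depend on $m$.

Taking means in (4) and (5) gives $\mathcal W_2(p_\varepsilon,q_\varepsilon)\ge e^{\varepsilon-2T}m$. On the other hand, $u_T^\gets(z)=u_0(z)+e^{-T}mz$, where $u_0$ is the potential for $m=0$. It is bounded on $(-1,1)$ because $u_0'$ is integrable there. With constants independent of $m$, the right side of (1) would be $O(\sqrt m)$, a contradiction.

(b) We adapt the commutator argument of Tanana (2017) and Lavenant and Santambrogio (2022). Let $p_0$ be uniform on $\{\pm y_1,\pm y_2\}$, where $y_1=(1,0)$ and $y_2=(1,1)$. Put $P_i=y_iy_i^\top$. By symmetry $v_t(0)=0$, and (6) gives
$$A_t:=\nabla v_t(0)=\frac{a_t^2}{\sigma_t^2}\mathrm{Id}-\frac{a_t^2}{\sigma_t^4}\big(\beta_tP_1+(1-\beta_t)P_2\big),\qquad \beta_t=\frac1{1+e^{-a_t^2/(2\sigma_t^2)}} .$$
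Since $\dot\beta_t\ne0$,

$$
[A_t,\dot A_t]=-a_t^4\sigma_t^{-8}\,\dot\beta_t\,[P_1,P_2]\ne0. \tag{9}
$$

By (6), $\int_T^\infty\sup_x\|\nabla v_t(x)\|\,dt<\infty$. As the flow fixes $0$, it follows that $M^{T,s}\to M^{T,\infty}$ in $C^1_{\rm loc}$. The matrix $G_T=\nabla M^{T,\infty}(0)$ is invertible, with determinant $\exp\int_T^\infty\operatorname{tr}A_t\,dt$. The flow property gives $\dot G=-GA$.

Suppose that $M^{T,\infty}=\nabla u_T^\to$ for all $T$ in an open interval. Then $G$ and $\dot G=-GA$ are symmetric there, so $[G,A]=0$. Differentiating this identity gives $[G,\dot A]=0$.

The matrices commuting with a nonscalar symmetric $2\times2$ matrix commute with one another. So (9) forces $G$ to be scalar throughout the interval. Then $A=-G^{-1}\dot G$ is scalar, which contradicts (9).

Hence $M^{T,\infty}\ne\nabla u_T^\to$ for a dense set of $T$. For these $T$, the left side of (2) has a positive limit as $s\to\infty$, while the right side tends to $0$. By Theorem 3.5, some $M^{T,s}$ is then not optimal. ∎

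## Appendix C: The Time Reversal Formula

For completeness, we recall the classical martingale proof of (4). Put $\tau_t=\sigma_t^2/a_t^2$. Then $U_t:=X_t/a_t=X_0+Q_t$, where $Q_t$ is a Brownian motion, independent of $X_0$, evaluated at time $\tau_t$.

Let $\mathcal G_t=\sigma(X_s:t\le s\le T)$. The Markov property and (3) give
$$H_t:=\mathbb E[Q_t/\tau_t\mid\mathcal G_t]=-a_t\nabla\log p_t(X_t).$$
For $0<r\le t$, the Brownian bridge formula gives $\mathbb E[Q_r/\tau_r\mid X_0,(Q_s)_{s\ge t}]=Q_t/\tau_t$. Consequently
$$\mathbb E[H_r\mid\mathcal G_t]=H_t,\qquad \mathbb E[U_r-U_t\mid\mathcal G_t]=-(\tau_t-\tau_r)H_t .$$

So $U_t-U_T+\int_t^TH_s\,d\tau_s$ is a continuous martingale as $t$ decreases from $T$. It starts at $0$ and has covariation $(\tau_T-\tau_t)\mathrm{Id}$. By Lévy's characterization, it is a Brownian motion evaluated at time $\tau_T-\tau_t$, independent of $X_T$. The product rule for $X_t=a_tU_t$, with $\dot a=-fa$ and $\dot\tau=g^2/a^2$, gives (4). ∎
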